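\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence and characterization of Nash equilibria in a singular stochastic game between $N$ renewable power producers with price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\ge2$ producers with equal installation costs who expand their renewable capacity under a common cap. Their aggregate capacity lowers the long-term mean of an Ornstein--Uhlenbeck electricity price. For $N=2$, Pagliarani, Pesce and Vargiolu obtained a closed-loop Nash equilibrium provided that a free-boundary HJB system has a regular solution. We prove that, with positive price impact, such a solution never exists, and we solve the game by other means. We work with closed-loop equilibria that do not block deviations: a deviating player can install as desired until the cap binds. We first show that a control is the outcome of such an equilibrium if and only if it satisfies a participation constraint and exhausts the cap by the time the price reaches an explicit break-even level. We then construct a Markov equilibrium with explicit payoffs, for all parameters and initial states. Finally, we determine the exact range of the aggregate equilibrium profit by solving a free-boundary problem.
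\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Producers of renewable energy compete in two ways. Every new plant depresses the price at which all of them sell, and it occupies land or grid capacity that nobody else can use afterwards. Since plants are not dismantled, the natural model is a game of monotone singular controls with a shared amount of fuel.

The one-producer problem was solved in \cite{KV}. There the price is an Ornstein--Uhlenbeck (OU) process whose long-term mean decreases linearly with the installed power, and the installed power cannot exceed a cap $\theta$. The optimal policy reflects the state at an increasing free boundary, which solves an ordinary differential equation. The model with $N$ producers was introduced in \cite{AV}, where Pareto optima were computed and a two-player equilibrium was given in the absence of price impact.

The two-player game with price impact was taken up by Pagliarani, Pesce and Vargiolu \cite{PPV}. Guided by a static game, they postulate an \emph{$F$-structure}, in which the smaller producer installs along a strictly increasing boundary until it catches up with the larger one. Their main theorem turns any regular solution of the associated HJB system, with Lipschitz inverse boundaries, into a closed-loop Nash equilibrium. They leave open both the existence of such a solution and the case of $N$ players.

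Three lines of work are close to ours. In competitive markets, Leahy \cite{Le} showed that firms may invest myopically, and Bartolini \cite{Ba} found that a ceiling on aggregate investment ends in a \emph{run}, in which the remaining capacity is installed at once; see \cite{MR} for runs in renewable markets. In oligopoly without a ceiling, Back and Paulsen \cite{BP} showed that preemption, in the spirit of \cite{FT}, upsets the open-loop equilibrium and leads to the competitive outcome. Steg \cite{St} gave a rigorous notion of Markov perfect equilibrium for that model, and constructed both the competitive equilibrium and more profitable ones. Lastly, games with shared fuel are studied in \cite{GTX}, and mean field models of capacity expansion in \cite{ABBC,CDGL}. None of these works describes the set of closed-loop equilibria under a common cap.

In this paper we describe that set and remove the existence hypothesis. We consider $N\ge2$ players with a common unit cost $c$ and discount rate $\rho$, and a price with mean-reversion speed $k$, long-term mean $\mu$ and impact coefficient $\beta>0$. We require that equilibrium strategies do not make deviations infeasible (Definition \ref{def:nash}); without some such requirement every control is an equilibrium outcome. The key quantity is
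\begin{equation}\label{eq:xstar}
x^*:=c(\rho+k)+\frac{k}{\rho}(\beta\theta-\mu),
\end{equation}
the price at which one unit of capacity breaks even in a saturated market. Our main result, Theorem \ref{th:char}, can be put as follows:
\begin{center}
\emph{A control is an equilibrium outcome if and only if the market is saturated by the time the price reaches $x^*$,\\ and no player ever prefers to keep its present capacity in a saturated market.}
\end{center}
The necessity of the first condition is the heart of the matter. Each player can seize all the residual capacity, but that capacity can be installed only once. Comparing these two facts, we lower the saturation price step by step until it reaches $x^*$, which depends neither on $N$ nor on the volatility. Sufficiency rests on the classical idea of answering a deviation with the harshest available punishment \cite{Ab}. We complement this theorem with three results.
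\begin{itemize}
\item[(i)] For all parameters and initial states there is a Markov equilibrium with explicit payoffs (Theorem \ref{th:markov}). It carries the ideas of \cite{Le,Ba,BP,St} over to a price impact that acts through the drift.
\item[(ii)] For initial prices below $x^*$, the aggregate equilibrium profits fill an interval, whose upper end is given by a free-boundary problem that we solve. With no initial capacity, the equilibrium payoff vectors fill a simplex (Theorem \ref{th:profits}).
\item[(iii)] The HJB system of \cite{PPV} has no solution in the sense required there, for any parameters, and no strategy of the form proposed there is an equilibrium from every initial state (Theorem \ref{th:nonex}). Thus the hypothesis of their main theorem cannot be verified, and has to be replaced.
\end{itemize}
Starting from a low price, the Markov equilibrium evolves as follows.
\begin{itemize}
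\item[-] Nobody installs while the price is below a boundary that increases with the aggregate capacity.
\item[-] On that boundary, the players install just enough to prevent the price from crossing it.
\item[-] When the price reaches $x^*$, a strictly positive amount of capacity is still free, and it is installed in one jump. If the initial capacity is large, this jump is the only installation.
\end{itemize}
The final jump is what the $F$-structure excludes. We stress that Theorems \ref{th:char} and \ref{th:profits} concern Nash equilibria, as does \cite{PPV}. We do not characterize the subgame perfect ones.

Section \ref{sec:model} sets up the game. Section \ref{sec:onestep} studies deviations made in a single step and proves the characterization. Section \ref{sec:barrier} contains the explicit results: a verification lemma in Section \ref{sec:ver}, the Markov equilibrium in Section \ref{sec:constr}, the equilibrium profits in Section \ref{sec:profits}, and the HJB system of \cite{PPV} in Section \ref{sec:hjb}.

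\section{A market with $N$ players}\label{sec:model}

Let $W$ be a Brownian motion and $(\cF_t)$ its augmented filtration. Throughout, $N\ge2$, $k,\sigma,\rho,\beta,\theta>0$, $c\ge0$ and $\mu\in\R$. For $y\in\R^N$ we write $\bar y=y_1+\dots+y_N$, and we set $D:=\{y\in[0,\infty)^N:\bar y<\theta\}$.

For $y\in D$, let $\cY(y)$ be the set of progressively measurable processes $Y=(Y^1,\dots,Y^N)$ with non-decreasing components, $Y_0\ge Y_{0-}:=y$ and $\bar Y\le\theta$. Here $Y^i$ is the capacity of Player $i$, and $Z:=\theta-\bar Y$ is the \emph{residual capacity}. The right-continuous elements of $\cY(y)$ are called \emph{controls}; for $N=2$ they correspond to the admissible controls $I=Y-y$ of \cite{PPV}. The price and the profits are
\begin{gather}
dX_t=k(\mu-\beta\bar Y_t-X_t)\,dt+\sigma\,dW_t,\qquad X_0=x,\label{eq:X}\\
\cS_i(Y)=\E\Big[\int_0^\infty e^{-\rho t}X_tY^i_t\,dt-c\int_{0^-}^\infty e^{-\rho t}\,dY^i_{t+}\Big].\notag
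\end{gather}
Objects associated with a second process $Y'$ carry a prime. The price differs from an uncontrolled OU process by at most $\beta\theta$. Hence all expectations below are finite, and
\[
T^*:=\inf\{t\ge0:X_t\ge x^*\}<\infty\quad\text{a.s.}
\]

\subsection{Problem formulation}

\begin{definition}[Strategies, outcomes, deviations]
A \emph{strategy} of Player $j$ is a family $\bY^j=(\bY^j_t)_{t\ge0}$ of functions of the observed history, Borel measurable on right-continuous paths. A process $Y\in\cY(y)$ is \emph{consistent} with $\bY^j$ if, almost surely,
\[
Y^j_t=\bY^j_t\big((X_s)_{s\le t},(Y_s)_{s<t}\big),\qquad t\ge0.
\]
An \emph{outcome} of a profile $\bY=(\bY^1,\dots,\bY^N)$ is a control consistent with all its strategies. A \emph{deviation} of Player $i$ is any $Y'\in\cY(y)$ consistent with $\bY^j$ for all $j\ne i$.
\end{definition}

\begin{definition}[Nash equilibrium]\label{def:nash}
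Given $(x,y)\in\R\times D$, a profile $\bY$ with an outcome $Y$ is a \emph{Nash equilibrium} if the following hold for every $i$.
\begin{itemize}
\item[(a)] [Optimality] $\cS_i(Y')\le\cS_i(Y)$ for every deviation $Y'$ of Player $i$.
\item[(b)] [No blocking] Let $\tau\le\infty$ be a stopping time and $J\ge y_i$ a non-decreasing progressively measurable process with $J=Y^i$ on $[0,\tau)$. Then Player $i$ has a deviation $Y'$ with $Y'=Y$ on $[0,\tau)$ and
\[
Y'^i_t=J_t\wedge\Big(\theta-\sum_{j\ne i}Y'^j_t\Big),\qquad t\ge0.
\]
\end{itemize}
The equilibrium is \emph{determinate} if $Y$ is the only outcome of $\bY$.
\end{definition}

\begin{remark}
In \cite[Definition 2.4]{PPV} one asks for a unique outcome and for (a) against right-continuous deviations. A determinate equilibrium is therefore an equilibrium in that sense. Without (b), any control could be supported by answering every departure from it with an infeasible installation. Processes that are not right-continuous appear only off the equilibrium path, where they let a move made at time $t$ be answered just after $t$; compare \cite{SS}. Treating the outcome as part of the equilibrium follows \cite{St}.
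\end{remark}

\begin{notation}
We set $\nu:=\rho/k$, $\gamma:=\beta/\nu$, $a:=\sigma^2/(2k)$ and
\[
\pi(x):=(\rho+k)(x-c\rho),\qquad p(x,q):=x-x^*+\gamma(\theta-q),\qquad \cL^q:=ka\,\partial_{xx}+k(\mu-\beta q-x)\partial_x.
\]
By \eqref{eq:xstar}, $(\cL^q-\rho)p(\cdot,q)=-\pi$. For a stopping time $\tau$, on $\{\tau<\infty\}$ we write
\[
[\phi]_\tau:=\E\Big[\int_\tau^\infty e^{-\rho(t-\tau)}\phi_t\,dt\,\Big|\,\cF_\tau\Big],\qquad G^i_\tau:=[\pi(X)Y^i]_\tau,\qquad \bar G_\tau:=\sum_iG^i_\tau .
\]
\end{notation}

Integration by parts gives
\[
\cS_i(Y)=cy_i+\frac{G^i_0}{\rho+k},
\]
so we shall call $G^i_0$ the \emph{payoff} of Player $i$. If $Y'=Y$ on $[0,\tau)$, then $X'=X$ on $[0,\tau]$ and
\begin{equation}\label{eq:diff}
G'^i_0-G^i_0=\E\big[e^{-\rho\tau}(G'^i_\tau-G^i_\tau)\mathbf 1_{\{\tau<\infty\}}\big].
\end{equation}
The process $e^{-\rho t}(X_t-x^*)$ has drift $e^{-\rho t}(\beta kZ_t-\pi(X_t))$, whence
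\begin{equation}\label{eq:unit}
[\pi(X)]_\tau=X_\tau-x^*+\beta k[Z]_\tau .
\end{equation}
In particular,
\begin{align}
Z_{\tau+}=0\quad&\Longrightarrow\quad G^i_\tau=Y^i_{\tau+}(X_\tau-x^*),\label{eq:sat}\\
Y^i\text{ constant on }(\tau,\infty)\quad&\Longrightarrow\quad G^i_\tau\ge Y^i_{\tau+}(X_\tau-x^*).\label{eq:quit}
\end{align}

\section{One-step deviations}\label{sec:onestep}

At any time a player can end its part in the game in one step, either by seizing the residual capacity or by giving up further installation. These two deviations determine the set of equilibrium outcomes.

\begin{theorem}\label{th:char}
Let $(x,y)\in\R\times D$ and let $Y\in\cY(y)$ be a control. The following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is the outcome of a Nash equilibrium;
\item[(ii)] $Y$ is the outcome of a determinate Nash equilibrium;
\item[(iii)] almost surely,
\begin{equation}\label{eq:A}
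\bar Y_{T^*}=\theta,
\end{equation}
and, for every $i$ and every stopping time $\tau$,
\begin{equation}\label{eq:B}
G^i_\tau\ge Y^i_{\tau-}(X_\tau-x^*)\qquad\text{a.s. on }\{\tau<\infty\}.
\end{equation}
\end{itemize}
\end{theorem}

For $x\ge x^*$ this says that the equilibrium outcomes are the controls that saturate the market at time $0$. The proof requires one preliminary result.

\subsection{The saturation price}

\begin{lemma}\label{lem:unravel}
Let $Y$ be a control such that, for all $i$ and all $t\ge0$,
\begin{equation}\label{eq:grab}
G^i_t\ge(Y^i_t+Z_t)(X_t-x^*)\qquad\text{a.s.}
\end{equation}
Then \eqref{eq:A} holds.
\end{lemma}

\begin{proof}
\emph{Step 1 (aggregation).} By \eqref{eq:unit},
\[
\bar G_t=\theta[\pi(X)]_t-[\pi(X)Z]_t=\theta(X_t-x^*)+[(\beta k\theta-\pi(X))Z]_t .
\]
The right-hand sides of \eqref{eq:grab} add up to $(\theta+(N-1)Z_t)(X_t-x^*)$. With the non-increasing function $\ell:=(\beta k\theta-\pi)^+$ we obtain
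\begin{equation}\label{eq:agg}
(N-1)Z_t(X_t-x^*)\le[\ell(X)Z]_t .
\end{equation}

\emph{Step 2 (a bound from a saturating level).} Call $b\in[x^*,\infty]$ \emph{saturating} if, for every $t$, $Z_t=0$ a.s.\ on $\{X_t>b\}$. The level $\infty$ is saturating, and so is the infimum of all saturating levels. If $b$ is saturating then, by considering rational times, almost surely $Z_r=0$ whenever $X_s>b$ for some $s<r$.

Let $\tilde X^\xi$ solve \eqref{eq:X} with $\bar Y\equiv\theta$ and initial value $\xi$. Let $T_b$ be the first time it exceeds $b$, and set
\[
\chi_b(\xi):=\E\int_0^{T_b}e^{-\rho r}\ell(\tilde X^\xi_r)\,dr .
\]
This function is finite and non-increasing. For finite $b$, it tends to $0$ as $\xi\uparrow b$ by dominated convergence, because $\tilde X^\xi_r=\tilde X^b_r-(b-\xi)e^{-kr}$ and $\tilde X^b$ exceeds $b$ immediately.

After time $t$, the price dominates the solution of \eqref{eq:X} with $\bar Y\equiv\theta$ started from $X_t$, and $Z\le Z_t$. So, if $b$ is saturating, the right-hand side of \eqref{eq:agg} is at most $Z_t\chi_b(X_t)$. Therefore
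\begin{equation}\label{eq:improve}
Z_t=0\quad\text{a.s. on }\{(N-1)(X_t-x^*)>\chi_b(X_t)\}.
\end{equation}

\emph{Step 3 (conclusion).} Taking $b=\infty$ in \eqref{eq:improve} shows that $x^*+\chi_\infty(x^*)$ is saturating. Let $b<\infty$ be the least saturating level and suppose $b>x^*$. For some $\eps\in(0,b-x^*)$ we have $(N-1)(\xi-x^*)>\chi_b(\xi)$ on $(b-\eps,b]$. By \eqref{eq:improve}, $b-\eps$ is saturating, a contradiction. Hence $b=x^*$.

By the comparison used in Step 2, $X$ exceeds $x^*$ at times arbitrarily close to $T^*$. Thus $Z=0$ on $(T^*,\infty)$, and $Z_{T^*}=0$ by right-continuity.
\end{proof}

\subsection{Characterization of the equilibrium outcomes}

\begin{proof}[Proof of Theorem \ref{th:char}]
Clearly (ii) implies (i).

\emph{Step 1: (i) implies (iii).} Let $\tau$ be a stopping time and apply Definition \ref{def:nash}(b) with $J=\theta$ on $[\tau,\infty)$. The history observed at time $\tau$ is unchanged, so $Y'^j_\tau=Y^j_\tau$ for $j\ne i$. Hence $Y'^i_\tau=Y^i_\tau+Z_\tau$ and $Z'_\tau=0$. By \eqref{eq:sat}, $G'^i_\tau=(Y^i_\tau+Z_\tau)(X_\tau-x^*)$. Choose $\tau=t$ on the event where \eqref{eq:grab} fails, and $\tau=\infty$ elsewhere. By optimality and \eqref{eq:diff}, this event is null. Lemma \ref{lem:unravel} gives \eqref{eq:A}.

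Next take $J=Y^i_{\tau-}$ on $[\tau,\infty)$. Since $Y'^i$ is non-decreasing, it equals $Y^i_{\tau-}$ from $\tau$ on, and $G'^i_\tau\ge Y^i_{\tau-}(X_\tau-x^*)$ by \eqref{eq:quit}. Restricting $\tau$ to the event where \eqref{eq:B} fails, we see in the same way that this event is null.

\emph{Step 2: a profile supporting $Y$.} Assume (iii). The control $Y$ is a non-anticipating Borel functional of $W$, and $W$ can be recovered from any observed pair $(X',Y')$ through \eqref{eq:X}. We may therefore define the strategy of Player $j$ by
\begin{equation}\label{eq:trigger}
Y'^j_t=\begin{cases}Y^j_t&\text{if }Y'_s=Y_s\text{ for all }s<t,\\ Y'^j_{t-}+Z'_{t-}/N&\text{otherwise.}\end{cases}
\end{equation}
Then $Y$ is an outcome. Let $Y'$ be a deviation of Player $i$ and $\tau:=\inf\{t:Y'_t\ne Y_t\}$. On $\{\tau<\infty\}$ we have $Y'^j_\tau=Y^j_\tau$ for $j\neq i$, and the second line of \eqref{eq:trigger} applies at every $t>\tau$. At continuity points of $Y'^j$ it forces $Z'_{t-}=0$. Hence
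\begin{equation}\label{eq:after}
Z'_{\tau+}=0,\qquad Y^i_{\tau-}\le Y'^i_{\tau+}\le Y^i_\tau+Z_\tau .
\end{equation}
If $Y'$ is itself an outcome, then $Y'_\tau=Y_\tau$ and, by right-continuity, $Z_\tau=Z'_\tau=0$. Both processes would then be constant after $\tau$, which contradicts $\tau<\infty$. So $Y$ is the only outcome.

\emph{Step 3: optimality.} By \eqref{eq:sat} and \eqref{eq:after}, $G'^i_\tau=Y'^i_{\tau+}(X_\tau-x^*)$. If $X_\tau\le x^*$, this is at most $G^i_\tau$ by \eqref{eq:B}. If $X_\tau>x^*$, then $Z_\tau=0$ by \eqref{eq:A}, so $G'^i_\tau\le Y^i_\tau(X_\tau-x^*)=G^i_\tau$. Now use \eqref{eq:diff}.

\emph{Step 4: no blocking.} Given $i,\tau,J$, put $\tilde J:=J\wedge(Y^i+Z)$ and $\tau':=\inf\{t:\tilde J_t\ne Y^i_t\}\ge\tau$. On $[0,\tau']$ let $Y'^i=\tilde J$ and $Y'^j=Y^j$ for $j\ne i$. Just after $\tau'$, divide the residual capacity equally among the players $j\ne i$, and keep $Y'$ constant thereafter. Then $Y'\in\cY(y)$, and $Y'^i$ has the form required in (b).

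For $j\neq i$, equation \eqref{eq:trigger} clearly holds up to time $\tau'$. For $t>\tau'$ its second line holds because $Z'_{t-}=0$. If its first line applies, then $Y$ is also saturated before $t$, and $Y'_t=Y_t$.
\end{proof}

\begin{remark}
The threat in \eqref{eq:trigger} is carried out without delay and need not be credible. It can also trigger itself, but only along paths that are not right-continuous, and these are not outcomes. The equilibrium of Theorem \ref{th:markov} below uses no such threat.
\end{remark}

\section{Equilibria of barrier type}\label{sec:barrier}

\subsection{Free boundary and verification}\label{sec:ver}

As in \cite{KV}, the basic tool is the function
\[
\psi(z):=\int_0^\infty t^{\nu-1}e^{-t^2/2+t(z-\mu)/\sqrt a}\,dt,\qquad a\psi''+(\mu-z)\psi'=\nu\psi .
\]
All its derivatives are positive, and it grows superlinearly at $+\infty$. The solutions of $(\cL^q-\rho)f=0$ are spanned by $\psi(x+\beta q)$ and $\psi(2\mu-x-\beta q)$.

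\begin{notation}
For $j\ge0$ let $h_j:=\psi^{(j+1)}/\psi^{(j)}$ and $\eta_j:=h_j'/h_j^2$, and write $h=h_0$, $\eta=\eta_0$. In an expression that depends on a price $x$ and a capacity $q$, these functions and $\psi$ are evaluated at $x+\beta q$.
\end{notation}

The next lemma is known (see \cite{Ko,Se}); we include a short proof.

\begin{lemma}\label{lem:psi}
For every $j\ge0$,
\[
h_j'>0,\qquad(\nu+j)\eta_j+ah_{j+1}'=1,\qquad h_{j+1}''>0,\qquad\eta_j'<0 .
\]
In particular $\beta\eta<\gamma$, $\ \eta_1<1/(\nu+1)$ and $h_1h_1''<2h_1'^2$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $h_j'>0$. Differentiating the equation for $\psi$ $j$ times gives $ah_{j+1}+\mu-z=(\nu+j)/h_j$, and one more differentiation gives the stated identity. In particular $ah_j'<1$ for $j\ge1$.

Differentiate twice the Riccati equation $a(h_j'+h_j^2)+(\mu-z)h_j=\nu+j$. With $\omega:=(\psi^{(j)})^2e^{-(z-\mu)^2/(2a)}$, the result reads
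\[
(a\,\omega h_j'')'=2\omega h_j'(1-ah_j'),
\]
which is positive for $j\ge1$. Since $h_j'=h_j(h_{j+1}-h_j)$, the function $h_j''$ is a polynomial in the positive increasing functions $h_j,h_{j+1},h_{j+2}$. Thus $\omega h_j''\to0$ at $-\infty$, and $h_j''>0$ for $j\ge1$. Finally, $(\nu+j)\eta_j'=-ah_{j+1}''<0$. The last inequality of the statement is $\eta_1'<0$.
\end{proof}

The function $p-1/h$ has $x$-derivative $1+\eta>1$ and $q$-derivative $\beta\eta-\gamma<0$. So the equation
\[
h\big(B(q)+\beta q\big)\,p\big(B(q),q\big)=1
\]
defines a smooth function $B$ with $B'>0$, and $hp<1$ exactly when $x<B(q)$. This is the myopic boundary in the sense of \cite{Le}. Since $p(x^*,\theta)=0$, we have $B(\theta)>x^*$. Set
\[
q^*:=\min\{q\ge0:B(q)\ge x^*\}<\theta,\qquad
\Lambda(x):=\begin{cases}\min\{q\ge0:B(q)\ge x\},&x<x^*,\\ \theta,&x\ge x^*.\end{cases}
\]
The function $\Lambda_0:=\Lambda\wedge q^*$ is non-decreasing and Lipschitz, and equals $\Lambda$ below $x^*$. With $\hat B:=B\wedge x^*$, define for $q\in[0,\theta]$
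\[
u(x,q):=p(x,q)+n(q)\psi(x+\beta q),\qquad n(q):=-\frac{p(\hat B(q),q)}{\psi(\hat B(q)+\beta q)}\le0,
\]
and put $\hat u(x,q):=u(x,q\vee\Lambda(x))$ for $x<x^*$.

\begin{lemma}[Verification]\label{lem:ver}
Let $x<x^*$, and let $Y\in\cY(y)$ satisfy $\bar Y_{t+}\ge\Lambda(X_t)$ for all $t\ge0$. Then $G^i_0\le y_i\hat u(x,\bar y)$ for every $i$. Equality holds if
\begin{equation}\label{eq:minimal}
\bar Y_t=\bar y\vee\max_{s\le t}\Lambda(X_s),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $u\le0$ and $u_q\le0$ on $\{x\le\hat B(q)\}$, with equalities at $x=\hat B(q)$.} We have $u(\hat B(q),q)=0$ and $(u/\psi)_x=(1-hp)/\psi\ge0$ on this set, so $u\le0$.

Now differentiate $u(\hat B(q),q)=0$. For $q<q^*$ we have $u_x=0$ on the boundary, and for $q>q^*$ we have $\hat B'=0$. In both cases $u_q(\hat B(q),q)=0$. This identity determines $n'$ continuously, so $n\in C^1[0,\theta]$. Moreover,
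\[
\Big(\frac{u_q}{\psi}\Big)_x=\frac h\psi\,(\gamma+\beta\eta\,n\psi').
\]
For $x\le\hat B(q)$ we have $0\le-n\psi'\le(hp)|_{x=\hat B(q)}\le1$. Since $\beta\eta<\gamma$, the function $u_q/\psi$ is increasing in $x$, and so $u_q\le0$.

\emph{Step 2.} Replacing $Y$ by $Y_{\cdot+}$ changes neither prices nor payoffs, so let $Y$ be a control. Then $Z_{T^*}=0$, and $G^i_{T^*}=0$ by \eqref{eq:sat}. For $0<t<T^*$, both $(X_t,\bar Y_{t-})$ and $(X_t,\bar Y_t)$ lie in the set of Step 1. Also $\bar Y_{T^*-}\ge q^*$, so $u(x^*,\bar Y_{T^*-})=0$.

Apply It\^o's formula to $e^{-\rho t}Y^i_tu(X_t,\bar Y_t)$ on $[0,T\wedge T^*)$ and let $T\to\infty$. We use that $(\cL^q-\rho)u=-\pi$ and that $u_x$ is bounded for $x\le x^*$. This gives
\[
G^i_0=Y^i_0u(x,\bar Y_0)+\E\Big[\int_0^{T^*}e^{-\rho t}\big(u\,dY^{i,c}_t+Y^i_tu_q\,d\bar Y^c_t\big)+\sum_{0<t<T^*}e^{-\rho t}\Delta(Y^iu)_t\Big],
\]
where the superscript $c$ denotes the continuous part. By Step 1, each term in the expectation is non-positive, and $Y^i_0u(x,\bar Y_0)\le y_i\hat u(x,\bar y)$.

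Under \eqref{eq:minimal}, $\bar Y$ is continuous on $[0,T^*)$ and increases only where $X=\hat B(\bar Y)$. Also, either $Y_0=y$ or $u(x,\bar Y_0)=\hat u(x,\bar y)=0$. All the inequalities are then equalities.
\end{proof}

\subsection{Construction of equilibrium strategies}\label{sec:constr}

Consider the profile given, for every $j$, by
\begin{equation}\label{eq:markov}
Y^j_t=y_j\ \vee\ \sup_{s<t}\Big(Y^j_s+\frac{\Lambda(X_s)-\bar Y_s}{N-1}\Big)\ \vee\sup_{\substack{s\le t\\ \bar Y_{s-}<\Lambda(X_s)}}\Big(Y^j_{s-}+\frac{\Lambda(X_s)-\bar Y_{s-}}{N}\Big),
\end{equation}
with $\sup\emptyset=-\infty$. When a gap opens between $\Lambda(X)$ and $\bar Y$, each player installs one $N$-th of it. If one player does not contribute, the others fill the rest immediately afterwards. The rule is the same for all initial states and can be restarted from the current state at any time. It is a Markov strategy of the base-capacity type used in \cite{St}.

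\begin{theorem}\label{th:markov}
For every $(x,y)\in\R\times D$, the profile \eqref{eq:markov} has an outcome in which all players install equal amounts, and with this outcome it is a Nash equilibrium. Every outcome satisfies \eqref{eq:minimal} and has the payoffs
\[
G^i_0=\begin{cases}y_i\hat u(x,\bar y),&x<x^*,\\ \big(y_i+(\theta-\bar y)/N\big)(x-x^*),&x\ge x^*.\end{cases}
\]
If $x<x^*$, the aggregate capacity is continuous on $[0,T^*)$ and jumps by $\theta-(\bar y\vee q^*)>0$ at $T^*$.
\end{theorem}

The profile \eqref{eq:markov} does not prescribe who provides the continuous installations, so it need not be determinate. By Theorem \ref{th:char}, the outcome with equal installations is also the outcome of a determinate equilibrium. In particular, for $N=2$ an equilibrium in the sense of \cite{PPV} exists for all parameters and initial states.

\begin{proof}
\emph{Step 1 (optimality).} Let $Y'$ be a deviation of Player $i$ and let $r>t$. For $j\ne i$ we have $Y'^j_r\ge Y'^j_t+(\Lambda(X'_t)-\bar Y'_t)/(N-1)$. Summing over $j\ne i$ and adding $Y'^i_r\ge Y'^i_t$ gives $\bar Y'_r\ge\Lambda(X'_t)$. If $x<x^*$, Lemma \ref{lem:ver} yields $G'^i_0\le y_i\hat u(x,\bar y)$. If $x\ge x^*$, then $Z'_{0+}=0$ and each rival installs $(\theta-\bar y)/N$ at time $0$. In this case \eqref{eq:sat} bounds $G'^i_0$ by the stated payoff.

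\emph{Step 2 (outcomes).} Let $Y$ be an outcome. Then $\bar Y_0=\bar y\vee\Lambda(x)$, and $\bar Y\ge\Lambda(X)$ by Step 1. This settles the case $x\ge x^*$.

For $x<x^*$, no time $s\in(0,T^*)$ enters the last supremum in \eqref{eq:markov}. So $Y^j$ is left-continuous, hence continuous, on $[0,T^*)$. If $\bar Y-\Lambda(X)\ge\delta>0$ on $[t_1,t_2]\subset[0,T^*)$, then
\[
Y^j_{t_2}\le Y^j_{t_1}\vee\Big(Y^j_{t_2}-\frac{\delta}{N-1}\Big),
\]
so $Y^j$ is constant on $[t_1,t_2]$. Skorokhod's lemma now gives \eqref{eq:minimal} before $T^*$, and $\bar Y=\theta$ from $T^*$ on. The size of the jump follows, and the payoffs are given by Lemma \ref{lem:ver}.

\emph{Step 3 (existence).} Equation \eqref{eq:X} with $\bar y\vee\max_{s\le t}\Lambda_0(X_s)$ in place of $\bar Y_t$ has a drift that is Lipschitz for the supremum norm. It therefore has a unique strong solution. Follow it until $T^*$, set $\bar Y=\theta$ from then on, and put $Y^j:=y_j+(\bar Y-\bar y)/N$.

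The jumps at $0$ and $T^*$ are those prescribed by the last supremum in \eqref{eq:markov}. All terms of the first supremum are at most $Y^j_s$, with equality at the points of increase of $Y^j$ before $T^*$. Hence $Y$ is an outcome.

\emph{Step 4 (no blocking).} Fix $i,\tau,J$ and write $y_{-i}:=\bar y-y_i$. We look for a deviation of the form
\[
Y'^j=y_j+\frac{O}{N-1}\quad(j\ne i),\qquad Y'^i=J\wedge(\theta-y_{-i}-O),
\]
where $O$ is the total installation of the rivals and $O_{0-}=0$. Before the time $T'^*$ at which $X'$ reaches $x^*$, let
\begin{equation}\label{eq:O}
O_t=\frac{N-1}{N}(\Lambda(x)-\bar y)^+\vee\sup_{s<t}\big(\Lambda_0(X'_s)-y_{-i}-J_s\big).
\end{equation}
Since $\bar Y'=\theta\wedge(y_{-i}+O+J)$, equation \eqref{eq:X} again has a Lipschitz drift and a unique strong solution. Increase $O$ by $\frac{N-1}{N}Z'_{T'^*-}$ at $T'^*$, and by $Z'_{T'^*}$ just afterwards.

For $s<t$ we have $O_t\le O_s\vee(\theta-y_{-i}-J_s)$. Hence $Y'^i$ is non-decreasing and $Y'\in\cY(y)$. Replacing $J_s$ by $Y'^i_s$ in \eqref{eq:O} does not change $O$, because where the two differ, both terms are at most $O_s$. After this replacement, \eqref{eq:O} is exactly \eqref{eq:markov} for $j\ne i$ and $t<T'^*$. The two final increments are those that \eqref{eq:markov} prescribes at and after $T'^*$. So $Y'$ is a deviation.

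For $J=Y^i$ this construction returns the outcome of Step 3, by uniqueness. As the construction is non-anticipating, $Y'=Y$ on $[0,\tau)$.
\end{proof}

\begin{remark}
Let $x<x^*$ and $\bar y\ge q^*$. By \eqref{eq:A}, every equilibrium outcome satisfies the hypothesis of Lemma \ref{lem:ver}. Hence no equilibrium gives any player more than the Markov one.
\end{remark}

\subsection{Equilibrium profits and comparison with Pareto optima}\label{sec:profits}

Theorem \ref{th:char} suggests maximizing the aggregate payoff under the single constraint \eqref{eq:A}. This is the problem of \cite{KV} with the additional boundary value $0$ at $x=x^*$. To solve it, set
\[
w(\xi,g,q):=g-q\,p(\xi,q),\qquad H(\xi,g,q):=q+h(\xi+\beta q)\,w(\xi,g,q).
\]
Thus $H$ is the slope at $\xi$ of the function $qp(\cdot,q)+m\psi(\cdot+\beta q)$, when the constant $m$ is chosen so that its value at $\xi$ is $g$. We have
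\begin{equation}\label{eq:Hq}
H_q=1+\beta h'w-h(p-\gamma q).
\end{equation}
Let $q^\circ$ be the largest $q\in[0,\theta]$ with $H_q(x^*,0,q)\le0$, and $q^\circ:=0$ if there is none. Since $H_q(x^*,0,\theta)>0$, we have $q^\circ<\theta$ and $H_q(x^*,0,\cdot)\ge0$ on $[q^\circ,\theta]$. If $q^\circ>0$, Lemma \ref{lem:ode} below provides a solution of
\begin{equation}\label{eq:ode}
g'(\xi)=H(\xi,g(\xi),Q(\xi)),\qquad H_q(\xi,g(\xi),Q(\xi))=0,\qquad g(x^*)=0,\quad Q(x^*)=q^\circ,
\end{equation}
on an interval $[x^\circ,x^*]$, with $Q'>0$ and $Q(x^\circ)=0$. If $q^\circ=0$, put $x^\circ:=x^*$ and $g(x^*):=0$. In both cases set $Q:=0$ on $(-\infty,x^\circ]$. Let $\Phi$ be the inverse of $Q|_{[x^\circ,x^*]}$ on $[0,q^\circ]$, and $\Phi:=x^*$ on $[q^\circ,\theta]$. Finally, define
\begin{gather*}
m(q):=\frac{g(\Phi(q))-qp(\Phi(q),q)}{\psi(\Phi(q)+\beta q)},\qquad f(x,q):=qp(x,q)+m(q)\psi(x+\beta q),\\
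\Gamma(x,q):=\begin{cases}f(x,q),&x\le\Phi(q),\\ g(x),&\Phi(q)\le x\le x^*.\end{cases}
\end{gather*}

\begin{theorem}\label{th:profits}
Let $x<x^*$ and $y\in D$. The set of aggregate payoffs $\bar G_0$ of Nash equilibria is the interval
\[
\big[\,\bar y(x-x^*),\ \Gamma(x,\bar y)\,\big].
\]
The upper end is attained by $\bar Y_t=\bar y\vee\max_{s\le t}Q(X_s)$ for $t<T^*$, followed by saturation at $T^*$. If $y=0$, the set of equilibrium payoff vectors is $\{v\in[0,\infty)^N:\bar v\le\Gamma(x,0)\}$. All these payoffs are attained by determinate equilibria.
\end{theorem}

\begin{proof}
\emph{Step 1 (bounds).} Let $Y$ be a control satisfying \eqref{eq:A}, so that $\bar G_{T^*}=0$. Apply It\^o's formula to $e^{-\rho t}\Gamma(X_t,\bar Y_t)$ up to $T^*$. By Lemma \ref{lem:hjb} below, $\bar G_0\le\Gamma(x,\bar y)$.

For an equilibrium outcome, \eqref{eq:B} at $\tau=0$ gives $G^i_0\ge y_i(x-x^*)$. This proves that equilibrium payoffs lie in the stated sets. Applying both bounds to the equilibrium of Theorem \ref{th:markov}, we also get
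\begin{equation}\label{eq:order}
\Gamma(\xi,q)\ge q\,\hat u(\xi,q)\ge q(\xi-x^*),\qquad\xi<x^*,\ q\in[0,\theta].
\end{equation}
For $q=\theta$ the three terms coincide by definition.

\emph{Step 2 (attainment).} Let $\bar v$ lie in the interval. As $\Gamma(x,\cdot)$ is continuous and $\Gamma(x,\theta)=\theta(x-x^*)\le\bar v$, there is $q\in[\bar y,\theta]$ with $\Gamma(x,q)=\bar v$. For the upper end we take $q=\bar y$. Since $Q$ is Lipschitz, \eqref{eq:X} has a unique strong solution with
\[
\bar Y_t=q\vee\max_{s\le t}Q(X_s)\quad(t<T^*),\qquad\bar Y_t=\theta\quad(t\ge T^*).
\]
Before $T^*$, the state stays in $\{x\le\Phi(q)\}$, and $\bar Y$ is continuous and increases only on the boundary. The equalities in Lemma \ref{lem:hjb} and It\^o's formula give $\bar G_\tau=\Gamma(X_\tau,\bar Y_\tau)$ on $\{\tau<T^*\}$. In particular $\bar G_0=\Gamma(x,q\vee Q(x))=\bar v$.

Put $Y^i:=\lambda_i\bar Y$, where $\lambda=y/\bar y$ if $y\ne0$, and $\lambda$ is any probability vector if $y=0$. Then $G^i=\lambda_i\bar G$. Condition \eqref{eq:B} holds on $\{\tau=0\}$ because $\bar v\ge\bar y(x-x^*)$, and on $\{0<\tau<T^*\}$ by \eqref{eq:order}. On $\{\tau\ge T^*\}$ it follows from \eqref{eq:sat}, since there either $X_\tau=x^*$ or $Y_{\tau-}=Y_\tau$. Theorem \ref{th:char} concludes the proof.
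\end{proof}

\begin{remark}
By \cite[(4.18)]{KV}, a social planner saturates the market only at the price $\xi$ that solves $\xi=x^*+\gamma\theta+1/h(\xi+\beta\theta)$. This price is strictly above $x^*$. Thus no equilibrium started below $x^*$ follows the planner's policy, even with two players.
\end{remark}

It remains to prove the two lemmas used above. Both rely on the function
\[
e(\xi,g,q):=h_1-\beta hh_1'w .
\]

\begin{lemma}\label{lem:ode}
On the surface $\Sigma:=\{H_q=0\}$ we have
\begin{equation}\label{eq:ids}
H_{q\xi}+HH_{qg}=-e,\qquad\pi(\xi)-k\beta H=ka\,e,\qquad H_{qq}=\gamma ah\,(2h_1'-\beta hh_1''w).
\end{equation}
If $q^\circ>0$, then \eqref{eq:ode} has a smooth solution on some interval $[x^\circ,x^*]$, with $Q(x^\circ)=0$, and with $e>0$ and $Q'>0$ throughout.
\end{lemma}

\begin{proof}
\emph{Step 1 (identities).} The function $qp+m\psi$ with value $g$ at $\xi$ has second derivative
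\begin{equation}\label{eq:second}
H_\xi+HH_g=m\psi''=hh_1w
\end{equation}
there. The differential equation it satisfies therefore reads
\begin{equation}\label{eq:ric}
ka(H_\xi+HH_g)+k(\mu-\beta q-\xi)H-\rho g+q\pi(\xi)=0 .
\end{equation}
Both identities hold for all $(\xi,g,q)$. On $\Sigma$ we have $w_q=-(1+\beta h'w)/h$. Differentiating \eqref{eq:second} in $q$ gives, on $\Sigma$,
\[
H_{q\xi}+HH_{qg}=\beta(hh_1)'w+hh_1w_q=-e .
\]
Differentiating \eqref{eq:ric} in $q$ then gives the second identity. Finally, on $\Sigma$,
\[
H_{qq}=\beta^2h''w+2\beta h'w_q+2\gamma h=\beta^2h^2\eta'w+2\gamma h(1-\nu\eta).
\]
The third identity follows from $1-\nu\eta=ah_1'$ and $\nu\eta'=-ah_1''$.

If $e\ge0$, then $\beta hw\le h_1/h_1'$, so $\beta hh_1''w\le h_1h_1''/h_1'<2h_1'$ by Lemma \ref{lem:psi}. Hence
\begin{equation}\label{eq:convex}
H_{qq}>0\quad\text{on }\Sigma\cap\{e\ge0\}.
\end{equation}

\emph{Step 2 (invariance).} The point $(x^*,0,q^\circ)$ lies on $\Sigma$, and $w<0$ there, so $e>0$. By \eqref{eq:convex} and the implicit function theorem, \eqref{eq:ode} has a local solution. By \eqref{eq:ids} it satisfies $Q'=e/H_{qq}$. Along it, $ka\,e=\pi-k\beta g'$ and $g''=hh_1w$. At a zero of $e$ we would have $\beta g''=h_1^2/h_1'=1/\eta_1>\nu+1$, and so
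\[
ka\,\frac{de}{d\xi}=\rho+k-k\beta g''<0 .
\]
This cannot happen at the first zero to the left of $x^*$. Thus $e>0$ and $Q'>0$ as long as the solution exists.

By \eqref{eq:Hq}, $\Sigma$ is the graph of a smooth function of $(\xi,q)\in\R^2$. Together with \eqref{eq:convex}, this shows that the solution can be continued to the left as long as $Q\in[0,q^\circ]$.

\emph{Step 3 ($Q$ reaches $0$).} At a point of the solution where $g=0$ and $Q>0$, we have
\[
0=H_q=1-hp+Q(\gamma h-\beta h'p).
\]
If $hp\le1$, then $\beta h'p\le\beta\eta h<\gamma h$ and the right-hand side is positive. So $hp>1$, and $g'=Q(1-hp)<0$. It follows that $g>0$ to the left of $x^*$ while $Q>0$.

If $Q$ were still positive at some $\xi<x^*-\gamma\theta$, we would have $p<0$ and $w>0$ there, hence $H_q>0$ by \eqref{eq:Hq}. This is impossible, so $Q$ vanishes at some finite $x^\circ$.
\end{proof}

\begin{lemma}\label{lem:hjb}
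The function $\Gamma$ is continuous on $(-\infty,x^*]\times[0,\theta]$ and vanishes at $x=x^*$. For $x<x^*$ it is of class $C^{2,1}$, has bounded $x$-derivative, and satisfies
\[
(\cL^q-\rho)\Gamma+q\pi\le0,\qquad\Gamma_q\le0 .
\]
The first inequality is an equality for $x\le\Phi(q)$, and the second for $x\ge\Phi(q)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (smooth fit).} For $q<q^\circ$, at $x=\Phi(q)$ we have $f=g$, $f_x=H=g'$ and $f_{xx}=hh_1w=g''$. Differentiating $f(\Phi(q),q)=g(\Phi(q))$ then gives $f_q(\Phi(q),q)=0$. For $q>q^\circ$ the same identity follows from $f(x^*,q)=0$. Consequently $m\in C^1[0,\theta]$, and $\Gamma$ has the stated regularity.

\emph{Step 2 ($\Phi(q)\le x<x^*$).} Here $\Gamma_q=0$ and $q\le Q(x)$. By \eqref{eq:ric} and \eqref{eq:ids},
\[
(\cL^q-\rho)g+q\pi=(q-Q)(\pi-k\beta g')=(q-Q)\,ka\,e\le0 .
\]

\emph{Step 3 ($x\le\Phi(q)$).} The differential equation holds by construction, so we only need $f_q\le0$. Fix $q$ and let $\zeta(x):=H_q(x,f(x,q),q)$. Differentiating $f_x=H(x,f,q)$ in $q$ gives $(f_q/\psi)_x=\zeta/\psi$. Since $f_q(\Phi(q),q)=0$, it is enough to prove that $\zeta\ge0$. We know that $\zeta(\Phi(q))\ge0$, by \eqref{eq:ode} and the choice of $q^\circ$.

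Along the graph of $f(\cdot,q)$ we have
\[
e=h_1\Big(1-\beta m(q)\frac{\psi'h_1'}{h_1}\Big).
\]
We claim that this is positive for $x\le\Phi(q)$. This is clear if $m(q)\le0$. If $m(q)>0$, then $q<q^\circ$, and $e>0$ at $\Phi(q)$ by Lemma \ref{lem:ode}. The claim follows because $\psi'h_1'/h_1$ is increasing. Indeed, $h_1'$ is positive and increasing, and $(\log(\psi'/h_1))'=h_1(1-\eta_1)>0$.

By \eqref{eq:ids}, $\zeta'=-e<0$ at every zero of $\zeta$ in $(-\infty,\Phi(q)]$. If $\zeta$ were negative somewhere, its next zero would exist and have $\zeta'\ge0$. Hence $\zeta\ge0$.
\end{proof}

\subsection{On the solvability of the HJB system}\label{sec:hjb}

Let $N=2$. In \cite{PPV}, an \emph{admissible boundary} is a continuous function $F$ on $\overline D\cap\{y_2\le y_1\}$ that is strictly increasing in each variable. An \emph{equilibrium solution} is a pair $(V,F)$ as in \cite[Definitions 4.3 and 4.6]{PPV}, with $V$ the candidate value of Player 1. We use only the following parts of those definitions, written for $U:=(\rho+k)(V-cy_1)$.
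\begin{itemize}
\item[(H1)] $U$ is continuous on $\R\times\overline D$ and has linear growth in $x$. Moreover, $U=y_1(x-x^*)$ when $\bar y=\theta$.
\item[(H2)] For $y\in D$ with $y_2>\theta/2$: $U(\cdot,y)\in C^2(\R)$ and $(\cL^{\bar y}-\rho)U+y_1\pi\le0$. Moreover, $\partial_{y_1}U=0$ for $x\ge F(y_2,y_1)$.
\item[(H3)] For $y\in D$ with $y_1>\theta/2$: $U(\cdot,y)\in C^1(\R)$. For $x<F(y)$ we have $(\cL^{\bar y}-\rho)U+y_1\pi=0$ classically, and $\partial_{y_1}U\le0$. For $x\ge F(y)$ we have $\partial_{y_2}U=0$.
\end{itemize}
The strategy associated with $F$ in \cite[Section 4.2]{PPV} has the form
\begin{equation}\label{eq:Fstrat}
Y^j_t=y_j\vee\sup_{s\le t}\mathbf F^{-1}(X_s,Y^i_{s-}),\qquad\{i,j\}=\{1,2\}.
\end{equation}
Here $\mathbf F^{-1}(\xi,z)\le(\theta/2)\wedge(\theta-z)$, and for $z>\theta/2$ equality holds exactly when $\xi\ge F(z,\theta-z)$.

\begin{theorem}\label{th:nonex}
Let $N=2$, let the parameters be as in Section \ref{sec:model}, and let $F$ be an admissible boundary.
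\begin{itemize}
\item[(i)] No function satisfies (H1)--(H3). In particular, there is no equilibrium solution.
\item[(ii)] From some initial state, \eqref{eq:Fstrat} is not a Nash equilibrium in the sense of \cite[Definition 2.4]{PPV}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $d\in(\theta/2,\theta)$ and $r\in(0,\theta-d)$, and let $\hat x:=F(d,\theta-d)$. Steps 1 and 2 prove (i).

\emph{Step 1: the smaller producer requires $\hat x>x^*$.} Let $y=(r,d)$ and $\varphi:=U(\cdot,y)-rp(\cdot,\bar y)$. By (H1) and (H2), $\varphi$ has linear growth and $(\cL^{\bar y}-\rho)\varphi\le0$. For $\delta>0$, the function $\varphi+\delta\psi(x+\beta\bar y)+\delta\psi(2\mu-x-\beta\bar y)$ satisfies the same inequality and tends to $+\infty$ as $|x|\to\infty$. It cannot have a negative minimum, so $\varphi\ge0$.

On the other hand, (H1) and (H2) give $U(\hat x,y)=U(\hat x,\theta-d,d)=(\theta-d)(\hat x-x^*)$. Therefore
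\begin{equation}\label{eq:small}
(\theta-d)(\hat x-x^*)\ge r\,p(\hat x,r+d),
\end{equation}
which is equivalent to $\hat x-x^*\ge\gamma r>0$.

\emph{Step 2: the larger producer requires $\hat x\le x^*$.} For small $\eps>0$, let $y^\eps:=(d,\theta-d-\eps)$ and $x_\eps:=F(y^\eps)$, so that $x_\eps\uparrow\hat x$ as $\eps\downarrow0$. Put
\[
v(\xi):=U(\xi,y^\eps)-d(\xi-x^*).
\]
By (H3), $U(x_\eps,y^\eps)\ge U(x_\eps,d+\eps,\theta-d-\eps)$. With (H1), this gives
\begin{equation}\label{eq:large}
v(x_\eps)\ge\eps(x_\eps-x^*).
\end{equation}
For $\xi\in[x_\eps,\hat x)$, define $b=b(\xi)\in[\theta-d-\eps,\theta-d)$ by $F(d,b)=\xi$. By (H3), $U(\cdot,y^\eps)=U(\cdot,d,b)$ on $[\xi,\infty)$, so the two functions have the same derivative at $\xi$. On $(-\infty,\xi)$, the function $U(\cdot,d,b)-d\,p(\cdot,d+b)$ solves the homogeneous equation and has linear growth. It is therefore a multiple of $\psi(\cdot+\beta(d+b))$. Hence
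\[
v'(\xi)=h\big(\xi+\beta(d+b)\big)\big(v(\xi)-d\gamma(\theta-d-b)\big),
\]
and $|v'|\le C(|v|+\eps)$ on $[x_\eps,\hat x)$, with $C$ independent of $\eps$. Also $v(\hat x)=0$ by (H1) and (H3). Gronwall's inequality yields $|v(x_\eps)|\le C'\eps(\hat x-x_\eps)$. Dividing \eqref{eq:large} by $\eps$ and letting $\eps\downarrow0$, we obtain $\hat x\le x^*$. This contradicts Step 1.

\emph{Step 3: proof of (ii).} Suppose that \eqref{eq:Fstrat} is an equilibrium from every initial state, and take $y=(r,d)$. The strategy of Player 2 never installs, whatever Player 1 does. The outcome saturates the market exactly when the price first reaches $\hat x$.

Either player can seize the residual capacity at a given time $t$, on any event of $\cF_t$. The resulting process is right-continuous. It is consistent with the rival's strategy because $\mathbf F^{-1}(\xi,z)\le\theta-z$. So \eqref{eq:grab} holds, and Lemma \ref{lem:unravel}, applied with $x<\hat x\wedge x^*$, gives $\hat x\le x^*$.

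Now start from $x=\hat x$. Player 1 receives $(\theta-d)(\hat x-x^*)$, and would receive $r\,p(\hat x,r+d)$ by never installing. Optimality is then \eqref{eq:small}, which gives $\hat x>x^*$, a contradiction.
\end{proof}

\end{document}
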